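\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{A}}
\newcommand{\algbox}[1]{\par\medskip\noindent
  \fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}

\begin{document}

\title{Iteration complexity of the inexact Douglas-Rachford and
Douglas-Rachford-Tseng splitting methods\\ from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the pointwise and ergodic complexity
theorems of Alves and Geremia for an inexact Douglas-Rachford splitting (DRS)
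method and for the four-operator Douglas-Rachford-Tseng method built on it.
The acceptance test of the method compares two parallel affine functions at one
point, so the same comparison holds at every point. Three choices of the point
give the pointwise bound, the ergodic bound and the linear rate of the inner
loop. The proof uses neither the splitting operator of Eckstein and Bertsekas
nor any complexity theorem for the hybrid proximal extragradient (HPE) method.
It also shows that one hypothesis of the four-operator theorems can be dropped.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space. We are concerned with the monotone
inclusions
\begin{align}
 \label{eq:two}
 0&\in A(z)+B(z),\\
 \label{eq:four}
 0&\in A(z)+C(z)+F_1(z)+F_2(z),
\end{align}
in which $A,B,C$ are maximal monotone, $F_1$ is monotone and Lipschitz
continuous, and $F_2$ is cocoercive. Alves and Geremia~\cite{AG} introduced an
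algorithm for each problem and bounded its pointwise and ergodic iteration
complexity \cite[Theorems 3.5, 3.6, 4.3 and 4.4]{AG}. Our purpose is to prove
these four theorems more simply, for the same algorithms and the same notions of
approximate solution.

\subsection{The Douglas-Rachford splitting (DRS) method}

The DRS method of Lions and Mercier~\cite{LM} solves \eqref{eq:two} with one
resolvent of $B$ and one of $A$ per iteration. Eckstein and Bertsekas~\cite{EB}
proved that
\begin{align}
 \label{eq:S}
 S:=\{(y+\gamma b,\;x-y)\mid b\in B(x),\ a\in A(y),\ x-y=\gamma(a+b)\}
 \qquad(\gamma>0)
\end{align}
is the graph of a maximal monotone operator, and that DRS is the proximal point
method for this operator.

\subsection{The analysis through the HPE method}

The HPE method of Solodov and Svaiter~\cite{SS} is a proximal point method that
tolerates relative errors. Eckstein and Yao~\cite{EY} obtained an inexact DRS
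method by applying it to $S$, and the proof in \cite{AG} also passes through
$S$. There, the accepted steps are shown to generate points in an enlargement of
$S$. The HPE rates of Monteiro and Svaiter~\cite{MS10} are invoked, and the
averaged residuals of $S$ are converted back into residuals of $A$ and $B$.
Rejected steps are estimated separately. For \eqref{eq:four}, the inner loop is
embedded in a second HPE scheme, whose linear rate is taken from~\cite{AMS}.

\subsection{The main contributions of this note}

Our proof rests on Lemma~\ref{lm:key}, which turns the acceptance test into an
inequality with a free pair $(p,q)\in\HH\times\HH$. This simplifies the analysis
in three ways.
\begin{enumerate}
\item The operator $S$ is not used. Its maximality is not needed, and neither
are the two longest computations of \cite{AG}, which lead into the enlargement
of $S$ and back out of it \cite[Propositions 3.2 and 3.3]{AG}.
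\item No rate theorem is imported. The pointwise, ergodic and inner rates come
from substituting for $(p,q)$ a primal-dual solution, an averaged pair, and the
exact solution of the subproblem.
\item Accepted and rejected steps share one residual estimate, in terms of the
larger side of the acceptance test.
\end{enumerate}
Beyond elementary Hilbert space geometry, we quote only Minty's theorem and
Banach's fixed point theorem. The argument keeps the constants of
\cite[Proposition 3.3]{AG}, and it does not need the assumption, made in
\cite{AG}, that $C+F_1+F_2$ has a zero.

\subsection{Most related works}

What is offered here is a shorter route, and its ingredients have precedents.
The case $a=q=0$ of Lemma~\ref{lm:key} is the basic HPE
inequality~\cite{SS,MS10}. The bracket in that lemma is, up to sign, the affine
separator of Eckstein and Svaiter~\cite{ES}, in the form with enlargements used
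by Machado~\cite{Ma}. Evaluating summed separators at the averaged pair
$(\bar y,\bar b)$ is Machado's device for projective splitting
\cite[Lemmas 3.3 and 3.5]{Ma}. The contraction estimate for the inner loop
follows \cite[Proposition A.1]{AMS}. Three known auxiliary facts
(Lemmas~\ref{lm:avg}, \ref{lm:max} and \ref{lm:coco}) are proved here in a few
lines each.

Among later works, Svaiter~\cite{Sv19} argues directly with $A$ and $B$ to prove
weak convergence of a different inexact DRS method, and leaves its complexity
open. Other relative-error variants appear in \cite{AEGM,ALN}; see
\cite[Remark 2.8]{ALN} on the question of counting inner iterations. We know of
no earlier proof of the four theorems other than the one in \cite{AG}.

\section{Preliminaries and basic tools}

\subsection{Notation and $\varepsilon$-enlargements}

Operators are identified with their graphs, $D(T)$ is the domain of $T$, and
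$P_\Omega$ is the projection onto a closed convex set $\Omega$. We write
$\log^+t:=\log\max\{1,t\}$.

Minty's theorem~\cite{Mi} states that, for any $\lambda>0$, a monotone operator
$T$ is maximal if and only if $I+\lambda T$ is onto. In that case the resolvent
$J_{\lambda T}:=(I+\lambda T)^{-1}$ and the map $I-J_{\lambda T}$ are
nonexpansive on $\HH$, because
\[
 \norm{(x+\lambda v)-(x'+\lambda v')}^2\ge\norm{x-x'}^2+\norm{\lambda v-\lambda v'}^2
 \qquad\forall (x,v),(x',v')\in T.
\]
For $\varepsilon\ge0$, the $\varepsilon$-enlargement~\cite{BIS} of $T$ is
\[
 T^\varepsilon(x):=\{v\in\HH\mid \varepsilon+\inner{x-p}{v-q}\ge0\ \ \forall(p,q)\in T\}.
\]
The next lemma is the transportation formula of \cite{BSS} with equal weights,
together with the identity behind it.

\begin{lemma}
\label{lm:avg}
Let $T$ be maximal monotone and $v_i\in T^{\varepsilon_i}(x_i)$ for
$i=1,\dots,n$. Let $\bar x,\bar v$ be the arithmetic means and
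$\bar\varepsilon:=\frac1n\sum_i[\varepsilon_i+\inner{x_i-\bar x}{v_i-\bar v}]$.
Then
\begin{align}
 \label{eq:avg}
 \frac1n\sum_{i=1}^n\big[\varepsilon_i+\inner{x_i-p}{v_i-q}\big]
 =\bar\varepsilon+\inner{\bar x-p}{\bar v-q}\qquad\forall p,q\in\HH.
\end{align}
Moreover, $\bar\varepsilon\ge0$ and $\bar v\in T^{\bar\varepsilon}(\bar x)$.
\end{lemma}
\begin{proof}
Expand the left side around $(\bar x,\bar v)$. The mixed terms have mean zero,
which gives \eqref{eq:avg}. Hence
$\bar\varepsilon+\inner{\bar x-p}{\bar v-q}\ge0$ for all $(p,q)\in T$. If
$\bar\varepsilon$ were negative, maximality would give $(\bar x,\bar v)\in T$,
and the choice $(p,q)=(\bar x,\bar v)$ would contradict this inequality.
\end{proof}

\subsection{A one-step inequality}

\begin{lemma}
\label{lm:key}
Let $\gamma>0$, $\sigma\in(0,1)$, $\varepsilon\ge0$ and $z,z^+,x,y,a,b\in\HH$
satisfy
\begin{align}
 \label{eq:hyp}
 z-z^+=x-y=\gamma(a+b),\qquad
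 \norm{x+\gamma b-z}^2+2\gamma\varepsilon\le\sigma^2\norm{y+\gamma b-z}^2.
\end{align}
Then, for all $p,q\in\HH$,
\begin{multline}
 \label{eq:key}
 2\gamma\big[\varepsilon+\inner{x-p}{b-q}+\inner{y-p}{a+q}\big]
 +(1-\sigma^2)\norm{y+\gamma b-z}^2\\
 \le\norm{z-p-\gamma q}^2-\norm{z^+-p-\gamma q}^2.
\end{multline}
\end{lemma}
\begin{proof}
Both sides are affine in $(p,q)$. Their linear parts,
$-2\gamma\inner{a+b}{p}-2\gamma\inner{x-y}{q}$ and
$-2\inner{z-z^+}{p+\gamma q}$, are equal. So it is enough to check one point.
At $(p,q)=(y,b)$ both inner products in \eqref{eq:key} vanish and, since
$z^+-y=z-x$, what remains is the inequality in \eqref{eq:hyp}.
\end{proof}

\section{The inexact DRS method and its iteration complexity}
\label{sec:dr}

In this section we study \eqref{eq:two} under the following assumptions:
\begin{itemize}
\item[(D1)] $A$ and $B$ are maximal monotone;
\item[(D2)] problem \eqref{eq:two} has a solution.
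\end{itemize}
For tolerances $\rho,\epsilon>0$, the goal is to find $a,b,x,y\in\HH$ and
$\varepsilon_a,\varepsilon_b\ge0$ with
\begin{align}
 \label{eq:goal}
 a\in A^{\varepsilon_a}(y),\quad b\in B^{\varepsilon_b}(x),\quad
 \gamma\norm{a+b}=\norm{x-y}\le\rho,\quad\varepsilon_a+\varepsilon_b\le\epsilon.
\end{align}

\algbox{
\begin{algorithm}\label{alg:dr}
{\bf The inexact DRS method \cite[Algorithm 3]{AG}}
\end{algorithm}
Choose $z_0\in\HH$, $\gamma,\tau_0>0$ and $\sigma,\theta\in(0,1)$.
For $k=1,2,\dots$:
\begin{itemize}
\item[(1)] Find $x_k,b_k\in\HH$ and $\varepsilon_k\ge0$ with
\begin{align}
 \label{eq:sub}
 b_k\in B^{\varepsilon_k}(x_k),\qquad
 \norm{x_k+\gamma b_k-z_{k-1}}^2+2\gamma\varepsilon_k\le\tau_{k-1}.
\end{align}
\item[(2)] Find $y_k$ and $a_k\in A(y_k)$ with $y_k+\gamma a_k=x_k-\gamma b_k$.
\item[(3)] Test whether
\begin{align}
 \label{eq:test}
 \norm{x_k+\gamma b_k-z_{k-1}}^2+2\gamma\varepsilon_k
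 \le\sigma^2\norm{y_k+\gamma b_k-z_{k-1}}^2.
\end{align}
If so, set $z_k=z_{k-1}-\gamma(a_k+b_k)$ and $\tau_k=\tau_{k-1}$
(\emph{extragradient step}).\\
If not, set $z_k=z_{k-1}$ and $\tau_k=\theta\tau_{k-1}$ (\emph{null step}).
\end{itemize}}

The bounds depend on
\[
 d:=\inf\{\norm{z_0-p-\gamma q}\mid q\in B(p),\ -q\in A(p)\},\qquad
 \kappa:=\frac{\sigma}{\sqrt{1-\sigma^2}}.
\]

\noindent{\bf Remarks.}
\begin{enumerate}
\item By (D2), $d$ is finite. The points $p+\gamma q$ in its definition are
exactly the zeros of \eqref{eq:S}, so $d$ is the number called $d_{0,\gamma}$
in \cite{AG}.
\item As in \cite{AG}, $\theta$ is treated as a constant and
$\max\{\sigma^{-1},(1-\sigma)^{-1}\}=\mathcal O(1)$. The constants hidden in
$\mathcal O(\cdot)$ depend on nothing else.
\end{enumerate}

Let $m_k$ be \emph{the larger of the two sides of} \eqref{eq:test}. The two
vectors in that test differ by $x_k-y_k=\gamma(a_k+b_k)$. Hence, at a step of
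either kind,
\begin{align}
 \label{eq:m}
 \gamma\norm{a_k+b_k}=\norm{x_k-y_k}\le(1+\sigma^{-1})\sqrt{m_k},\qquad
 2\gamma\varepsilon_k\le m_k.
\end{align}
Let $\EE_k$ be the set of extragradient steps among $1,\dots,k$. When
$n:=\#\EE_k\ge1$, let $\bar x,\bar y,\bar a,\bar b$ be the means of
$x_i,y_i,a_i,b_i$ over $i\in\EE_k$, and put
\[
 \bar\varepsilon_a:=\frac1n\sum_{i\in\EE_k}\inner{y_i-\bar y}{a_i-\bar a},\qquad
 \bar\varepsilon_b:=\frac1n\sum_{i\in\EE_k}
 \big[\varepsilon_i+\inner{x_i-\bar x}{b_i-\bar b}\big].
\]
These are the ergodic quantities of \cite{AG}. By Lemma~\ref{lm:avg},
\begin{align}
 \label{eq:incl}
 \bar\varepsilon_a,\bar\varepsilon_b\ge0,\qquad
 \bar a\in A^{\bar\varepsilon_a}(\bar y),\qquad
 \bar b\in B^{\bar\varepsilon_b}(\bar x).
\end{align}

\begin{proposition}[rates of convergence]
\label{pr:rates}
For every $k\ge1$,
\begin{align}
 \label{eq:sum}
 \sum_{i\in\EE_k}m_i\le\kappa^2d^2,\qquad\norm{z_k-z_0}\le2d.
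\end{align}
If $n=\#\EE_k\ge1$, then also
\begin{align}
 \label{eq:erg}
 \gamma\norm{\bar a+\bar b}=\norm{\bar x-\bar y}\le\frac{2d}{n},\qquad
 \bar\varepsilon_a+\bar\varepsilon_b\le\frac{2(1+\kappa)d^2}{\gamma n}.
\end{align}
\end{proposition}
\begin{proof}
Each step $i\in\EE_k$ satisfies \eqref{eq:hyp} and has
$m_i=\sigma^2\norm{y_i+\gamma b_i-z_{i-1}}^2$. Null steps do not move $z$, so
\eqref{eq:key} telescopes: for all $p,q\in\HH$,
\begin{multline}
 \label{eq:master}
 2\gamma\sum_{i\in\EE_k}
 \big[\varepsilon_i+\inner{x_i-p}{b_i-q}+\inner{y_i-p}{a_i+q}\big]
 +\kappa^{-2}\sum_{i\in\EE_k}m_i\\
 \le\norm{z_0-p-\gamma q}^2-\norm{z_k-p-\gamma q}^2.
\end{multline}

First take $q\in B(p)$ with $-q\in A(p)$, and write $z^*=p+\gamma q$. Every
bracket is nonnegative. Thus $\sum m_i\le\kappa^2\norm{z_0-z^*}^2$ and
$\norm{z_k-z^*}\le\norm{z_0-z^*}$, whence $\norm{z_k-z_0}\le2\norm{z_0-z^*}$.
The infimum over $z^*$ gives \eqref{eq:sum}. The first part of \eqref{eq:erg}
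follows, since $\gamma(\bar a+\bar b)=\bar x-\bar y=(z_0-z_k)/n$.

Next take $(p,q)=(\bar y,\bar b)$, and write $w=\bar y+\gamma\bar b$. By
\eqref{eq:avg}, the brackets add up to $n(\bar\varepsilon_a+\bar\varepsilon_b)$.
For $i\in\EE_k$ we have
$\norm{y_i+\gamma b_i-z_i}=\norm{x_i+\gamma b_i-z_{i-1}}\le\sqrt{m_i}\le\kappa d$
and $\norm{z_i-z_0}\le 2d$, so $\norm{w-z_0}\le(2+\kappa)d$. With
$t=\norm{z_k-z_0}\le2d$, inequality \eqref{eq:master} gives
\[
 2\gamma n(\bar\varepsilon_a+\bar\varepsilon_b)
 \le2\inner{z_k-z_0}{w-z_0}-t^2
 \le2\kappa dt+(4dt-t^2)\le4(1+\kappa)d^2.\qedhere
\]
\end{proof}

We state the complexity theorems in terms of
\begin{gather*}
 K_{\rm p}:=1+\max\Big\{\frac{d^2}{\rho^2},\frac{d^2}{\gamma\epsilon}\Big\},\qquad
 K_{\rm e}:=1+\max\Big\{\frac{d}{\rho},\frac{d^2}{\gamma\epsilon}\Big\},\\
 K_0:=1+\max\Big\{\log^+\frac{\sqrt{\tau_0}}{\rho},
 \log^+\frac{\tau_0}{\gamma\epsilon}\Big\}.
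\end{gather*}
With $\delta:=\min\{\rho^2/(1+\sigma^{-1})^2,\,2\gamma\epsilon\}$, the explicit
counts are
\begin{gather*}
 N_{\rm p}:=\frac{\kappa^2d^2}{\delta}=\mathcal O(K_{\rm p}),\qquad
 N_{\rm e}:=\Big\lceil\max\Big\{1,\frac{2d}{\rho},
 \frac{2(1+\kappa)d^2}{\gamma\epsilon}\Big\}\Big\rceil=\mathcal O(K_{\rm e}),\\
 N_0:=\Big\lceil\frac{\log^+(\tau_0/\delta)}{\log(1/\theta)}\Big\rceil
 =\mathcal O(K_0).
\end{gather*}

\begin{theorem}[pointwise iteration complexity of Algorithm~\ref{alg:dr}]
\label{th:p}
Algorithm~\ref{alg:dr} reaches an iteration $k$ with
\begin{align}
 \label{eq:pgoal}
 a_k\in A(y_k),\quad b_k\in B^{\varepsilon_k}(x_k),\quad
 \gamma\norm{a_k+b_k}=\norm{x_k-y_k}\le\rho,\quad\varepsilon_k\le\epsilon
\end{align}
after at most $N_{\rm p}+1=\mathcal O(K_{\rm p})$ extragradient steps and
$N_0+1=\mathcal O(K_0)$ null steps, hence in $\mathcal O(K_{\rm p}+K_0)$
iterations. In fact, over the whole run, \eqref{eq:pgoal} fails at no more than
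$N_{\rm p}$ extragradient steps, and at no null step after the first $N_0$.
\end{theorem}
\begin{proof}
If \eqref{eq:pgoal} fails, then $m_k>\delta$ by \eqref{eq:m}. By
\eqref{eq:sum}, this happens at no more than $N_{\rm p}$ extragradient steps.
At the $\ell$-th null step, $m_k$ is the left side of \eqref{eq:test}, so
$m_k\le\tau_{k-1}=\theta^{\ell-1}\tau_0$. This is at most $\delta$ when
$\ell>N_0$.
\end{proof}

\begin{theorem}[ergodic iteration complexity of Algorithm~\ref{alg:dr}]
\label{th:e}
Algorithm~\ref{alg:dr} yields a solution of \eqref{eq:goal} after at most
$N_{\rm e}=\mathcal O(K_{\rm e})$ extragradient steps and
$N_0+1=\mathcal O(K_0)$ null steps, hence in $\mathcal O(K_{\rm e}+K_0)$
iterations.
\end{theorem}
\begin{proof}
Run until extragradient step number $N_{\rm e}$ or null step number $N_0+1$,
whichever comes first. In the first case the ergodic quantities satisfy
\eqref{eq:goal}, by \eqref{eq:incl} and \eqref{eq:erg}. In the second case the
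current iterates do, with $\varepsilon_a=0$, by Theorem~\ref{th:p}.
\end{proof}

\noindent{\bf Remark.}
Theorems~\ref{th:p} and \ref{th:e} contain \cite[Theorems 3.5 and 3.6]{AG}.
The bounds \eqref{eq:erg} are those of \cite[Proposition 3.3(b)]{AG}. Part (a)
of that proposition is \eqref{eq:m} at an index $i\in\EE_k$ that minimizes
$m_i$, where $m_i\le\kappa^2d^2/n$.

\section{The Douglas-Rachford-Tseng four-operator splitting method}

We now study \eqref{eq:four} under the following assumptions:
\begin{itemize}
\item[(H1)] $A$ and $C$ are maximal monotone;
\item[(H2)] $F_1$ is defined, monotone and $L$-Lipschitz ($L\ge0$) on a closed
convex set $\Omega\supset D(C)$;
\item[(H3)] $F_2:\HH\to\HH$ satisfies
$\inner{F_2(z)-F_2(z')}{z-z'}\ge\eta\norm{F_2(z)-F_2(z')}^2$ for some $\eta>0$
and all $z,z'\in\HH$;
\item[(H4)] problem \eqref{eq:four} has a solution.
\end{itemize}
The operator $B:=C+F_1+F_2$ is maximal monotone by Lemma~\ref{lm:max}, so (D1)
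and (D2) hold. The stepsize condition of \cite{AG} is
$0<\gamma\le4\eta\sigma^2/(1+\sqrt{1+16L^2\eta^2\sigma^2})$. For $\gamma>0$ it
is equivalent to
\begin{align}
 \label{eq:gamma}
 \gamma^2L^2+\frac{\gamma}{2\eta}\le\sigma^2,
\end{align}
which we assume from now on.

\subsection{Solving the subproblems \eqref{eq:sub}}

The inner loop is a variant of Tseng's forward-backward method~\cite{Ts} that,
as in~\cite{BD}, evaluates $F_2$ once per iteration.

\algbox{
\begin{algorithm}\label{alg:in}
{\bf The inner loop \cite[Algorithm 4 and Step 1 of Algorithm 5]{AG}}
\end{algorithm}
Given $z\in\HH$ and $\tau>0$, start from $u=z$ and repeat:
\begin{itemize}
\item[(1)] With $u'=P_\Omega(u)$, compute
\begin{align*}
 x&=J_{\frac\gamma2C}\Big(\frac{z+u-\gamma(F_1+F_2)(u')}{2}\Big),&
 u^+&=x-\gamma\big(F_1(x)-F_1(u')\big),\\
 b&=\frac{z+u-u^+-x}{\gamma},&
 \varepsilon&=\frac{\norm{x-u'}^2}{4\eta}.
\end{align*}
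\item[(2)] If $\norm{u-u^+}^2+2\gamma\varepsilon\le\tau$, return
$(x,b,\varepsilon)$. Otherwise replace $u$ by $u^+$.
\end{itemize}}

Its cost is governed by $R(z):=\norm{z-J_{\gamma B}(z)}$. This function is
$1$-Lipschitz, since $I-J_{\gamma B}$ is nonexpansive.

\begin{proposition}
\label{pr:in}
Algorithm~\ref{alg:in} stops within
\begin{align}
 \label{eq:count}
 1+\Big\lceil\frac{2}{1-\sigma^2}\,
 \log^+\frac{4R(z)^2}{(1-\sigma^2)\tau}\Big\rceil
\end{align}
iterations, and its output satisfies
\begin{align}
 \label{eq:out}
 b\in C(x)+F_1(x)+F_2^{\varepsilon}(x)\subset B^\varepsilon(x),\qquad
 \norm{x+\gamma b-z}^2+2\gamma\varepsilon\le\tau.
\end{align}
\end{proposition}
The proof is in Subsection~\ref{sec:proof}.

\subsection{The four-operator method and its iteration complexity}

\algbox{
\begin{algorithm}\label{alg:drt}
{\bf The Douglas-Rachford-Tseng method \cite[Algorithm 5]{AG}}
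\end{algorithm}
Run Algorithm~\ref{alg:dr} with $\gamma$ as in \eqref{eq:gamma}. In step (1),
let $(x_k,b_k,\varepsilon_k)$ be the output of Algorithm~\ref{alg:in} for
$(z,\tau)=(z_{k-1},\tau_{k-1})$.}

\begin{theorem}[pointwise and ergodic iteration complexity of
Algorithm~\ref{alg:drt}]
\label{th:four}
Assume \emph{(H1)--(H4)} and let $\rho,\epsilon>0$.
\begin{itemize}
\item[\emph{(a)}] Within $\mathcal O(K_{\rm p}+K_0)$ outer iterations,
Algorithm~\ref{alg:drt} finds $a,b,x,y\in\HH$ and $\varepsilon_b\ge0$ with
\[
 a\in A(y),\quad b\in C(x)+F_1(x)+F_2^{\varepsilon_b}(x),\quad
 \gamma\norm{a+b}=\norm{x-y}\le\rho,\quad\varepsilon_b\le\epsilon.
\]
\item[\emph{(b)}] Within $\mathcal O(K_{\rm e}+K_0)$ outer iterations, it yields
a solution of \eqref{eq:goal} for $B=C+F_1+F_2$.
\item[\emph{(c)}] In both cases, each outer iteration up to that point uses
$\mathcal O(K_{\rm in})$ inner iterations and evaluations of $F_2$, where
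\[
 K_{\rm in}:=K_0+\log^+\frac{d+R(z_0)}{\sqrt{\tau_0}}.
\]
\end{itemize}
The total number of inner iterations is therefore
$\mathcal O((K_{\rm p}+K_0)K_{\rm in})$ for \emph{(a)} and
$\mathcal O((K_{\rm e}+K_0)K_{\rm in})$ for \emph{(b)}.
\end{theorem}
\begin{proof}
By \eqref{eq:out}, the inner loop solves \eqref{eq:sub} and gives the inclusion
for $b$ in (a). So (a) and (b) follow from Theorems~\ref{th:p} and \ref{th:e}.
In both theorems, each iteration $k$ of the run is preceded by at most $N_0$
null steps, so $\tau_{k-1}\ge\theta^{N_0}\tau_0$. Also
$R(z_{k-1})\le R(z_0)+2d$ by \eqref{eq:sum}. Inserting these two bounds in
\eqref{eq:count} and using $N_0=\mathcal O(K_0)$ gives (c).
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item In \cite[Theorems 4.3 and 4.4]{AG} it is also assumed that
$B^{-1}(0)\ne\emptyset$, and $d_{0,b}:=\operatorname{dist}(z_0,B^{-1}(0))$
appears in place of $R(z_0)$. Since $R$ is $1$-Lipschitz and vanishes on
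$B^{-1}(0)$, we have $R(z_0)\le d_{0,b}$. Thus Theorem~\ref{th:four} contains
both results.
\item That assumption does not follow from (H1)--(H4). For example, take
$\HH=\mathbb R$, $C=F_1=0$, $F_2\equiv1$, and let $A$ be the normal cone
operator of $[0,1]$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{pr:in}}
\label{sec:proof}

Consider any iteration of Algorithm~\ref{alg:in}. The definition of $x$ says
that $z+u-2x-\gamma(F_1+F_2)(u')\in\gamma C(x)$, that is,
$b\in C(x)+F_1(x)+F_2(u')$. Lemma~\ref{lm:coco} now gives the first inclusion in
\eqref{eq:out}. The second holds because $C+F_1$ is monotone. Moreover,
\begin{align}
 \label{eq:res}
 x+\gamma b-z=u-u^+,
\end{align}
so the stopping test is the inequality in \eqref{eq:out}.

It remains to count iterations. Since $x\in D(C)\subset\Omega$, we have
$\norm{x-u'}\le\norm{x-u}$. By (H2) and \eqref{eq:gamma},
\begin{align}
 \label{eq:rel}
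 \norm{x-u^+}^2+2\gamma\varepsilon
 \le\Big(\gamma^2L^2+\frac{\gamma}{2\eta}\Big)\norm{x-u'}^2
 \le\sigma^2\norm{x-u}^2.
\end{align}
Thus \eqref{eq:hyp} holds with $(z,z^+,x,y,a,b)$ replaced by
$(u,\,u^+,\,x,\,x-u+u^+,\,0,\,(u-u^+)/\gamma)$. Let $x^*:=J_{\gamma B}(z)$, so
that $z=x^*+\gamma b^*$ with $b^*\in B(x^*)$. At $(p,q)=(x^*,0)$,
Lemma~\ref{lm:key} reads
\begin{align}
 \label{eq:contr}
 2\big[\gamma\varepsilon+\inner{x-x^*}{u-u^+}\big]+(1-\sigma^2)\norm{x-u}^2
 \le\norm{u-x^*}^2-\norm{u^+-x^*}^2.
\end{align}
By \eqref{eq:res}, $u-u^+=(x-x^*)+\gamma(b-b^*)$. As $b\in B^\varepsilon(x)$,
the bracket is at least $\norm{x-x^*}^2$. Since
$\norm{x-x^*}^2+\norm{x-u}^2\ge\frac12\norm{u-x^*}^2$, we obtain
\[
 \norm{u^+-x^*}^2\le\Big(1-\frac{1-\sigma^2}{2}\Big)\norm{u-x^*}^2.
\]
Initially $\norm{u-x^*}=R(z)$. So at the $j$-th iteration, the triangle
inequality, \eqref{eq:rel} and \eqref{eq:contr} give
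\[
 \norm{u-u^+}^2+2\gamma\varepsilon\le4\norm{x-u}^2
 \le\frac{4\norm{u-x^*}^2}{1-\sigma^2}
 \le\frac{4R(z)^2}{1-\sigma^2}\,e^{-(1-\sigma^2)(j-1)/2}.
\]
The right side is at most $\tau$ once $j$ reaches \eqref{eq:count}.\qed

\appendix
\section{Auxiliary results}

\begin{lemma}[{cf.\ \cite[Proposition A.1]{MS11}}]
\label{lm:max}
Under \emph{(H1)--(H3)}, $B=C+F_1+F_2$ is maximal monotone.
\end{lemma}
\begin{proof}
On $\Omega$, the map $F:=F_1+F_2$ is monotone and $(L+1/\eta)$-Lipschitz. In
particular $B$ is monotone. Fix $0<\lambda<(L+1/\eta)^{-1}$. For each
$z\in\HH$, the map $x\mapsto J_{\lambda C}(z-\lambda F(x))$ is a strict
contraction of $\Omega$ into itself, and its fixed point satisfies
$z\in x+\lambda B(x)$. Minty's theorem applies.
\end{proof}

\begin{lemma}[{\cite[Lemma 2.2]{Sv14}}]
\label{lm:coco}
Under \emph{(H3)}, for all $x,u'\in\HH$ we have $F_2(u')\in F_2^\varepsilon(x)$
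with $\varepsilon=\norm{x-u'}^2/(4\eta)$.
\end{lemma}
\begin{proof}
For $p\in\HH$ and $g:=F_2(u')-F_2(p)$,
\[
 \inner{x-p}{g}=\inner{u'-p}{g}+\inner{x-u'}{g}
 \ge\eta\norm{g}^2-\norm{x-u'}\norm{g}\ge-\varepsilon.\qedhere
\]
\end{proof}

\end{document}
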